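\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{f^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}

\title[Lossless discretization of optimization flows]{Lossless discretization of optimization flows\\ with prescribed convergence estimates:\\ A discrete gradient approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give one discretization rule that carries the Lyapunov argument for a convex optimization flow over to discrete time, with the same constants and for arbitrary step sizes.
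The rule freezes the convex part of the gradient at a \emph{weighted discrete gradient} and integrates the rest of the system exactly.
It allows nonlinear systems with any number of auxiliary variables. For linear systems it covers every Lyapunov function made of a weighted objective gap and a quadratic form.
For linear systems and smooth objectives, a mesh computed from the system makes the method explicit, with one gradient per step.
This conversion cannot be improved: for one flow it attains the exact minimax error of first-order methods, for every condition number and every number of steps.
We also determine how strict discrete gradients behave on Lipschitz convex functions.
Our construction contains one whose iterates always converge, at the best possible rate $1/k$.
The classical average vector field method has worst-case rate $(\log k)/k$, and in Hilbert space its iterates can tend to infinity.
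\end{abstract}

\maketitle

\section{Introduction}

Convergence rates are usually easier to prove for differential equations than for algorithms.
The purpose of this paper is to make the passage from the former to the latter automatic, without losing anything on the way.
We begin with the setting and the known obstacles. A review of earlier work and a list of our results follow.

\subsection{Preliminaries and notation}

\subsubsection{Basic concepts in optimization}

Let $f\colon\RR^d\to\RR\cup\{\infty\}$ be closed, proper and $\mu$-strongly convex, where $\mu=0$ is allowed.
We assume that $f$ has a minimizer $\xs$, and write $\fs=f(\xs)$ and $R=\nm{x_0-\xs}$ for a starting point $x_0$.
We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. The functions
\[
 f_\mu(x)=f(x)-\frac\mu2\nm{x}^2,\qquad B(x)=f(x)-\fs-\frac\mu2\nm{x-\xs}^2
\]
are convex and differ by an affine function. Moreover $B\ge B(\xs)=0$.

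\subsubsection{Continuous systems and their convergence rates}

A \emph{system} is a differential equation with an input $u\in\RR^d$,
\begin{equation}\label{system}
 \dot w=\Phi(t,w,u),
\end{equation}
whose state $w=(x,v,\dots)$ has first block $x\in\RR^d$.
Its \emph{flow} is obtained by setting $u=\nabla f(x)$.
The system is \emph{linear} if each block of $\Phi$ is a linear combination of $u$ and the blocks of $w$, with scalar coefficients depending only on $t$. The flow of a linear system is still nonlinear, through $\nabla f$.

A Lyapunov argument uses the chain rule, convexity, and an inequality in which $f$ does not appear. We give the last ingredient a name.

\begin{definition}[Certificate]\label{def:cert}
Let $A(t)\ge0$ be nondecreasing and $C^1$, let $\lambda(t)\ge\dot A(t)$ be locally integrable, and let $V(t,w)$ be $C^1$. The function $V$ may depend on $\xs$.
The triple $(A,\lambda,V)$ is a \emph{$\mu$-certificate} for \eqref{system} if
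\begin{equation}\label{cert}
 \ip{p}{A\dot x+\lambda(x-\xs)}+\dot V\le0,\qquad p\coloneqq u-\mu(x-\xs),
\end{equation}
for all $w,u$ and almost all $t$. The derivatives are taken along \eqref{system}.
\end{definition}

Along the flow, $p=\nabla B(x)$ and $\ip{p}{x-\xs}\ge B(x)\ge0$. Hence
\begin{equation}\label{lyap}
 E(t)=A(t)B(x(t))+V(t,w(t))
\end{equation}
is nonincreasing, and this gives the convergence rate.

\begin{proposition}[Examples]\label{prop:ex}
The following systems have the indicated certificates, with $\lambda=\dot A$. In \textup{(a)} and \textup{(b)} we take $\mu=0$, and in \textup{(c)} and \textup{(d)} we take $\mu>0$.
\begin{enumerate}
\item[(a)] $\dot x=-u$; \quad $A=t$, \ $V=\frac12\nm{x-\xs}^2$.
\item[(b)] $\dot x=\frac{\dot A}{A}(v-x)$, \ $\dot v=-\frac{\dot A}4u$; \quad $A$ increasing from $A(0)=0$, \ $V=2\nm{v-\xs}^2$.
\item[(c)] $\dot x=\sqrt\mu(v-x)$, \ $\dot v=\sqrt\mu(x-v-u/\mu)$; \quad $A=e^{\sqrt\mu t}$, \ $V=\frac\mu2A(\nm{x-\xs}^2+\nm{v-\xs}^2)$.
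\item[(d)] $\dot x=\frac{v-x}t$, \ $\dot v=-\frac{u+\mu(v-x)}{2(1+\mu t)}$; \quad $A=t$, \ $V=(1+\mu t)\nm{v-\xs}^2$.
\end{enumerate}
\end{proposition}

Systems (b) and (d) start from $x(0)=v(0)=x_0$, and their first equation is read as $\frac{\mathrm d}{\mathrm dt}(Ax)=\dot Av$.
The first three are standard \cite{SBC16,WRJ21} and are the systems treated in \cite{USM23}.
The fourth is a continuous model of the optimal method of \cite{TD23}; compare \cite{KY23}.

For linear systems, Definition~\ref{def:cert} misses no Lyapunov function of the usual form.

\begin{proposition}[Completeness]\label{prop:complete}
Let \eqref{system} be linear with continuous coefficients, and let $w^\star=(\xs,\dots)$ satisfy $\Phi(t,w^\star,0)=0$.
Let $A\ge0$ be nondecreasing and $C^1$, and let $V(t,\cdot)$ be a quadratic form in $w-w^\star$ with $C^1$ coefficients.
Suppose that \eqref{lyap} is nonincreasing along every solution of the flow, for every smooth $\mu$-strongly convex $f$ minimized at $\xs$.
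Then $(A,\lambda,V)$ is a $\mu$-certificate for some $\lambda$.
\end{proposition}

\subsubsection{Strict and weak discrete gradients}

A \emph{strict discrete gradient} (DG) \cite{G96} assigns to a pair $(y,x)$ a vector $g$ such that
\begin{equation}\label{chain}
 f(y)-f(x)=\ip{g}{y-x},
\end{equation}
and $g\in\partial f(x)$ if $y=x$.
The standard example is the average vector field (AVF) $g=\int_0^1\nabla f(x+\tau(y-x))\dd\tau$ \cite{QM08}.
Ushiyama, Sato and Matsuo \cite{USM23} observed that \eqref{chain} does not supply the convexity inequality needed for rates.
They introduced \emph{weak DGs}, which satisfy
\begin{equation}\label{weak}
 f(y)-f(x)\le\ip{\overline\nabla f(y,z)}{y-x}+\alpha\nm{y-z}^2-\beta\nm{z-x}^2-\gamma\nm{y-x}^2
\end{equation}
for all $x,y,z$.

This makes the analysis independent of the gradient approximation, but three difficulties remain.
Each flow needs its own scheme, its own auxiliary point $z$ and its own proof.
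The resulting rates fall short of the optimal ones.
Finally, the estimates for strict DGs require smoothness and small steps, although these methods decrease $f$ for every step size.

\subsection{Prior works}

\medskip\noindent\textbf{Lyapunov arguments for flows.}
Lyapunov functions of the form \eqref{lyap} were found by hand in \cite{SBC16,WRJ21} and systematically in \cite{FRMP18,SRR22,MTB23}.
The S-lemma argument behind Proposition~\ref{prop:complete} is in the spirit of \cite{MTB23}.

\medskip\noindent\textbf{Rate-preserving discretization.}
A consistent scheme need not inherit the rate of its flow \cite{DSZ23,GTD23}; see also \cite{PT26} for stationary discretizations of the heavy-ball equation.
Implicit schemes that preserve rates are known for particular families of flows \cite{WRJ21,DO19}.
Other approaches use Runge--Kutta methods with small steps \cite{ZMSJ18}, random times \cite{E21}, or sampled gradients with triggered updates \cite{VMC23}.
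Our starting point is an idea from control theory: a dissipation inequality remains exact when the input is held constant \cite{SSSF05}.

\medskip\noindent\textbf{Optimal methods.}
The optimal constants are attained by the methods of \cite{KF16} in the convex case and \cite{VFL18,TD23} in the strongly convex case; see also \cite{PPR23}.
The exact lower bound in the strongly convex case is due to \cite{DT22}.
Optimized gradient methods are known to be closely related to proximal point methods \cite{Gu92,BTB23}, and we use the underlying Moreau envelope correspondence.

\medskip\noindent\textbf{Strict DGs.}
For smooth functions, \cite{ERRS18} proves rates for all step sizes. In the convex case they depend on the diameter of the initial sublevel set.
Enforcing \eqref{chain} by the mean value theorem goes back to computational mechanics \cite{ST92}.

\subsection{Contributions}

The main result is a transfer theorem.
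One abstract method, built on weighted DGs, preserves every certificate of every system on every mesh (Theorem~\ref{thm:main}).
For linear systems it has an explicit version (Theorem~\ref{thm:explicit}) and, in the convex case, a version for arbitrary weak DGs (Theorem~\ref{thm:weak}).
Thus the continuous proof is the only proof that has to be found.
The explicit version is lossless: no conversion rule can guarantee more with the same number of gradients (Theorem~\ref{thm:lossless}).
The rates that it yields for the four examples were known individually. What is new is that they are exact samples of continuous estimates, under a theorem that applies to all certified linear systems.

The second result settles the worst-case rate of strict DGs on Lipschitz convex functions, for any fixed step size.
The strict member of our family is optimal, while the AVF method loses exactly a logarithm and can diverge (Theorems~\ref{thm:strict} and \ref{thm:avf}).

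\section{Weighted discrete gradients and the abstract method}

In a Lyapunov argument, the chain rule and convexity are used only in one fixed combination, determined by $A$ and $\lambda$. We discretize this combination.

\begin{definition}[Weighted discrete gradient]
Let $\rho\in[0,1]$. A vector $g$ is a \emph{$\rho$-DG} of a convex function $f$ at $(y,x)$ if $f(y)<\infty$ and
\begin{equation}\label{wdg}
 f(y)\le\rho f(x)+(1-\rho)f(z)+\ip{g}{y-\rho x-(1-\rho)z}\quad\text{for all }z.
\end{equation}
We use the convention $0\cdot\infty=0$.
\end{definition}

Unlike \eqref{weak}, this inequality has no error term. The following examples are verified in Appendix~\ref{app:ex}.

\begin{theorem}\label{thm:ex}
Let $f$ be closed, proper and convex, and let $\rho\in[0,1]$.
\begin{enumerate}
\item[(i)] \textup{(Endpoint DG.)} Every $g\in\partial f(y)$ is a $\rho$-DG at $(y,x)$.
\item[(ii)] \textup{(Balanced DG.)} If $f$ is real-valued, there are $\theta\in[0,1]$, $\xi=x+\theta(y-x)$ and $g\in\partial f(\xi)$ such that
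\begin{equation}\label{balance}
 f(y)-f(\xi)-\ip{g}{y-\xi}=\rho\bigl(f(x)-f(\xi)-\ip{g}{x-\xi}\bigr).
\end{equation}
Every such $g$ is a $\rho$-DG. For $\rho=1$ it is a strict DG.
\item[(iii)] In both cases, for any $x,y^\circ$ and $K>0$, the equation $y=y^\circ-Kg$ has a solution in which $g$ is such a DG at $(y,x)$.
\end{enumerate}
\end{theorem}

Fix a system, a $\mu$-certificate, and a mesh $0=t_0<t_1<\cdots$. Put
\[
 A_k=A(t_k),\qquad S_k=A_k+\int_{t_k}^{t_{k+1}}\lambda\dd t,
\]
and assume $S_k>0$. Starting from $y_0=x(0)$, the \emph{abstract method} is
\begin{equation}\label{method}
\left\{
\begin{aligned}
 &\dot w=\Phi(t,w,\mu x+g_k)\quad\text{on }[t_k,t_{k+1}],\\
 &S_ky_{k+1}=A_ky_k+\int_{t_k}^{t_{k+1}}(A\dot x+\lambda x)\dd t,\\
 &g_k\text{ is an $(A_k/S_k)$-DG of $f_\mu$ at }(y_{k+1},y_k).
\end{aligned}\right.
\end{equation}
Neither $V$ nor $\xs$ is needed to run it.
In the common case $\lambda=\dot A$, the second line reduces to $y_k=x(t_k)$.
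With the endpoint DG the method then does not depend on $A$ either, so it inherits all such $\mu$-certificates at once.

For a linear system, the first two lines give
\begin{equation}\label{gain}
 y_{k+1}=y_k^\circ-K_kg_k .
\end{equation}
Here $y_k^\circ$ is the value obtained with $g_k=0$, and the scalar \emph{gain} $K_k$ is independent of $f$ and of the state.
All coefficients can be computed in advance. If $K_k>0$, the step is solvable by Theorem~\ref{thm:ex}(iii).

\begin{remark}
For a positive definite quadratic, \eqref{balance} gives $\theta=1/(1+\sqrt\rho)$.
So the balanced DG is close to the midpoint rule on a fine mesh.
As $K\to\infty$, however, $y-\xs\to-\sqrt\rho\,(x-\xs)$. Stiff modes are damped by exactly the amount that the prescribed rate requires.
The counterexample for strict DGs in \cite[Appendix B]{USM23} is the undamped reflection.
\end{remark}

\section{Convergence rates of the abstract method}

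The proofs for this section are in Appendix~\ref{app:main}, and Table~\ref{tab} summarizes the examples.

\subsection{For general systems}

\begin{theorem}[Transfer theorem]\label{thm:main}
Let $(A,\lambda,V)$ be a $\mu$-certificate for \eqref{system}. Let $f$ be closed, proper and $\mu$-strongly convex, with $A_0f(x_0)<\infty$.
For every mesh and every solution of \eqref{method}, the sequence
\[
 E_k=A_kB(y_k)+V(t_k,w(t_k))
\]
is nonincreasing.
\end{theorem}

\begin{remark}
For system (b), inequality \eqref{cert} is an identity. Then $E_{k+1}\le E_k$ is equivalent to \eqref{wdg} at $z=\xs$.
The weighted DG condition is therefore exactly what a frozen gradient must satisfy.
\end{remark}

\subsection{For linear systems: explicit methods}

On a suitable mesh, the implicit equation in \eqref{method} disappears.

\begin{theorem}[Smooth case]\label{thm:explicit}
Let $f$ be $L$-smooth and $\mu$-strongly convex with $0\le\mu<L$. Put $q=\mu/L$ and $\hat\mu=\mu/(1-q)$.
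Take a linear system with a $\hat\mu$-certificate, and run the first two lines of \eqref{method} with $\hat\mu$ in place of $\mu$.
Choose the mesh and the inputs by
\begin{equation}\label{explicit}
 K_k=\frac{1-q}{L},\qquad z_k=\frac{y_k^\circ}{1-q},\qquad g_k=\frac{\nabla f(z_k)-\mu z_k}{1-q},
\end{equation}
for as long as the first equation has a solution $t_{k+1}>t_k$.
If $A_0>0$, start from $x_0=z_{-1}-\nabla f(z_{-1})/L$ for some $z_{-1}$.
Then $y_{k+1}=z_k-\nabla f(z_k)/L$, and
\[
 A_k\Bigl(\hat f_k-\fs-\frac{\hat\mu}2\nm{y_k-\xs}^2\Bigr)+V(t_k,w(t_k)),\qquad
 \hat f_k\coloneqq f(z_{k-1})-\frac{\nm{\nabla f(z_{k-1})}^2}{2L},
\]
is nonincreasing. The expression in parentheses is nonnegative, and $f(y_k)\le\hat f_k$.
\end{theorem}

\begin{table}[ht]
\caption{Explicit methods from Theorem~\ref{thm:explicit}. Systems (c) and (d) are used with parameter $\hat\mu$. We write $h=t_{k+1}-t_k$, $\tau=\sqrt{\hat\mu}\,h$ and $r_k=\sqrt{1+\hat\mu t_k}$. The estimates bound $f(y_k)-\fs$ in (a)--(c) and $\nm{v(t_k)-\xs}^2$ in (d).}
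\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}\hline
System & Gain $K_k$ & Estimate & Estimate in \cite{USM23}\\\hline
(a) & $h$ & $LR^2/(2k)$ & $LR^2/(2k)$\\
(b) & $(A_{k+1}-A_k)^2/(8A_{k+1})$ & $LR^2/(k+1)^2$ & $2LR^2/k^2$\\
(c) & $(1-(1+\tau)e^{-\tau})/\hat\mu$ & $O(e^{-\sqrt{2q}\,k})$ & $O((1-\sqrt q)^k)$\\
(d) & $(r_{k+1}-r_k)^2/(\hat\mu^2t_{k+1})$ & $R^2/r_k^2=O((1-\sqrt q)^{2k})$ & not treated\\\hline
\end{tabular}
\end{table}

Row (b) is the optimized gradient method of \cite{KF16}, without its special last step.
For row (d) we recall the lower bound of Drori and Taylor \cite{DT22,TD23}. Let $0<q<1$, $T_0=0$ and
\begin{equation}\label{DT}
 T_{k+1}=\frac{(1+q)T_k+2+2\sqrt{(1+T_k)(1+qT_k)}}{(1-q)^2}.
\end{equation}
In sufficiently high dimension, no deterministic first-order method with $k$ oracle calls can guarantee a squared distance to $\xs$ below $R^2/(1+qT_k)$ for all $L$-smooth $\mu$-strongly convex functions.

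\begin{theorem}[The transfer is lossless]\label{thm:lossless}
For system \textup{(d)}, the mesh \eqref{explicit} satisfies $\hat\mu t_k=qT_k$ for all $k$ and all $q\in(0,1)$.
Thus the transferred estimate $\nm{v(t_k)-\xs}^2\le R^2/(1+\hat\mu t_k)$ equals the minimax error.
In particular, no deterministic method with $k$ gradients can guarantee the estimate of this flow at any time later than $t_k$.
\end{theorem}

\subsection{For linear systems: weak discrete gradients}

The same construction accepts any weak DG, for instance the proximal gradient splitting of a composite objective.

\begin{theorem}[Weak DGs]\label{thm:weak}
Let $f$ be convex, and let $\overline\nabla f$ satisfy \eqref{weak} with $\alpha>0$ and $\beta,\gamma\ge0$.
Take a linear system with a $0$-certificate and a mesh with $0\le K_k\le1/(4\alpha)$.
Keep the first line of \eqref{method}, compute $y_k^\circ$ from $w(t_k)$ and $y_k$ as in \eqref{gain}, and let
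\[
 y_{k+1}=y_k^\circ-\Bigl(K_k+\frac1{4\alpha}\Bigr)g_k,\qquad g_k=\overline\nabla f(y_{k+1},y_k^\circ).
\]
Then $A_k(f(y_k)-\fs)+V(t_k,w(t_k))$ is nonincreasing.
\end{theorem}

\begin{remark}
For system (b), the point $y_k^\circ$ and the condition on $K_k$ are precisely the auxiliary point and the step size condition found by calculation in \cite{USM23}.
In general, the auxiliary point is the result of one step with zero input.
\end{remark}

\section{Strict discrete gradients with arbitrary step sizes}

We now insist on the exact chain rule \eqref{chain} and consider
\begin{equation}\label{gf}
 x_{k+1}=x_k-hg_k,\qquad g_k\text{ a strict DG of $f$ at }(x_{k+1},x_k).
\end{equation}
Then $f(x_k)-f(x_{k+1})=\nm{x_{k+1}-x_k}^2/h$ for every $h>0$.
In this section $f$ is a continuous convex function with a minimizer, on $\RR^d$ or $\ell^2$. Theorem~\ref{thm:ex} and its proof hold in both spaces.
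For nonsmooth $f$, the AVF integrates a measurable selection of $\partial f$. For Lipschitz $f$ its step exists and is unique (Appendix~\ref{app:strict}).

\begin{theorem}[Balanced DG]\label{thm:strict}
Use the balanced DG with $\rho=1$ in \eqref{gf}, with any $h>0$.
\begin{enumerate}
\item[(i)] The iterates converge weakly to a minimizer. The gradient flow $x(t)$ from $x_0$ satisfies
\[
 \sup_k\nm{x_k-x(kh)}^2\le4h(f(x_0)-\fs).
\]
\item[(ii)] If $f$ is $G$-Lipschitz, then $f(x_k)-\fs\le(6R^2/h+10hG^2)/k$.
\item[(iii)] Fix $h,G,R>0$. For all large $k$, every strict DG has worst-case error at least $(R^2/h+hG^2)/(12k)$ over convex $G$-Lipschitz functions with $\nm{x_0-\xs}\le R$.
\end{enumerate}
\end{theorem}

\begin{theorem}[AVF]\label{thm:avf}
Use the AVF in \eqref{gf}, with any $h>0$.
\begin{enumerate}
\item[(i)] If $f$ is $G$-Lipschitz, then
\[
 \frac{\nm{x_k-\xs}^2}h+2k(f(x_k)-\fs)\le\frac{R^2}h+GR+hG^2(1+\log k).
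\]
\item[(ii)] Fix $h,G,R>0$. For all large $k$, there is a convex $G$-Lipschitz function in dimension $O(\log k)$, with $\nm{x_0-\xs}\le R$, such that
\[
 f(x_k)-\fs\ge c\,\frac{hG^2\log k}{k}.
\]
Here $c>0$ is an absolute constant.
\item[(iii)] There are a Lipschitz convex function on $\ell^2$ with a minimizer and a starting point for which $\nm{x_k}\to\infty$.
\end{enumerate}
\end{theorem}

In the example for (ii), the iterates oscillate across a slowly widening valley.
Averaging the gradients of its two walls leaves a force along the valley.
The oscillation passes through about $\log k$ successively narrower directions, and each of them pushes the iterates further along.

\section{Discussions}

\medskip\noindent\textbf{Tightness.}
Theorem~\ref{thm:lossless} concerns the conversion rule as a whole.
For an individual system the transferred estimate is only as good as its certificate, as row (a) of Table~\ref{tab} shows.

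\medskip\noindent\textbf{The role of smoothness for the AVF.}
For $L$-smooth convex $f$, the AVF satisfies \eqref{weak} with $\alpha=L/6$ and $\beta=\gamma=0$ \cite{USM23}.
Together with \eqref{chain}, this shows that $\nm{x_k-\xs}^2+2\alpha h^2f(x_k)$ decreases by at least $2h(f(x_{k+1})-\fs)$ per step, for every $h$.
So the divergence in Theorem~\ref{thm:avf} cannot occur with a Lipschitz gradient.

\medskip\noindent\textbf{What is not covered.}
We do not transfer arguments that use convexity between two different times of a trajectory, or that use a Polyak--{\L}ojasiewicz inequality.
For nonlinear systems the method is implicit, and its solvability has to be checked separately.
Theorem~\ref{thm:weak} is limited to $\mu=0$.
We also do not know whether the AVF iterates always converge for nonsmooth convex functions in a fixed finite dimension.

\section{Conclusions and perspectives}

Freezing the gradient at a weighted DG turns a continuous Lyapunov argument into a discrete one with no further calculation.
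For linear systems this gives explicit methods, and the conversion reaches the exact complexity of smooth strongly convex minimization.
A lossless version for composite objectives is a natural next question.

\appendix

\section{Proofs for the continuous systems}

\subsection{Proof of Proposition~\ref{prop:ex}}
By translation we may take $\xs=0$.
In (a), the left-hand side of \eqref{cert} is $-t\nm u^2$.
In the other cases $A\dot x+\dot Ax=\dot Av$, so the first term of \eqref{cert} is $\dot A\ip pv$.
In (b), $\dot V=-\dot A\ip pv$.
In (c), $\dot v=-\sqrt\mu(v+p/\mu)$, and hence $\dot V=-\dot A\ip pv-\frac\mu2\dot A\nm{x-v}^2$.
In (d), $2(1+\mu t)\dot v=-p-\mu v$, and hence $\dot V=-\ip pv$.
\qed

\subsection{Proof of Proposition~\ref{prop:complete}}
Translate so that $w^\star=0$. Then
\[
 Q_t(w,p)=\ip p{A\dot x+\dot Ax}+\dot V
\]
is a quadratic form in $(w,p)$, continuous in $t$.
Suppose $\ip px>\delta>0$. Let $H(r)$ equal $0$ for $r\le0$, $r^2/(2\delta)$ on $[0,\delta]$, and $r-\delta/2$ for $r\ge\delta$.
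The function $f=H(\ip p\cdot)+\frac\mu2\nm\cdot^2$ is admissible, with $\nabla B(x)=p$ and $B(x)=\ip px-\delta/2$.
Along its flow through $(t,w)$ we have $0\ge\dot E=Q_t(w,p)-\dot A\delta/2$.
Letting $\delta\to0$ and taking closures gives $Q_t\le0$ whenever $\ip px\ge0$.

The form $\ip px$ takes positive values. By the S-lemma \cite{PT07}, there is $\nu\ge0$ with $Q_t+\nu\ip px\le0$ everywhere.
Let $\nu(t)$ be the least such number.
It is locally bounded, as one sees by evaluating at a fixed pair with $\ip px=1$.
It is lower semicontinuous, since the admissible pairs $(t,\nu)$ form a closed set.
Take $\lambda=\dot A+\nu$.
\qed

\section{Proof of Theorem~\ref{thm:ex}}\label{app:ex}

(i) Average the subgradient inequalities at $y$, evaluated at $x$ and $z$, with weights $\rho$ and $1-\rho$.

(ii) Let $\Delta$ be the left-hand side of \eqref{balance} minus the right-hand side.
By convexity, $\Delta\ge0$ if $\theta=0$ and $\Delta\le0$ if $\theta=1$.
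Put $\varphi(\theta)=f(x+\theta(y-x))$, so that $\partial\varphi(\theta)=\{\ip g{y-x}:g\in\partial f(\xi)\}$.
The graph of $\partial\varphi$ over $[0,1]$ is connected, and $\Delta$ is a continuous function on it. Hence $\Delta$ vanishes somewhere.
Equation \eqref{balance} can be written as
\[
 f(y)=\rho f(x)+(1-\rho)f(\xi)+\ip g{y-\rho x-(1-\rho)\xi}.
\]
For $\rho=1$ this is \eqref{chain}. Inserting $f(\xi)\le f(z)+\ip g{\xi-z}$ gives \eqref{wdg}.

(iii) For the endpoint DG take $y=\operatorname{prox}_{Kf}(y^\circ)$.
For the balanced DG put $a=(y^\circ-x)/K$ and $\tilde f=f-\ip a\cdot$. For $0<\theta\le1$ define
\[
 \xi_\theta=\operatorname{prox}_{\theta K\tilde f}(x),\qquad
 g_\theta=a+\frac{x-\xi_\theta}{\theta K}\in\partial f(\xi_\theta),\qquad y_\theta=y^\circ-Kg_\theta .
\]
Then $\xi_\theta=x+\theta(y_\theta-x)$.
The Yosida approximation $g_\theta-a$ is continuous in $\theta$, and it converges strongly to the least-norm element of $\partial\tilde f(x)$ as $\theta\to0$ \cite{Br73}.
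So the family extends continuously to $\theta=0$ with $g_0\in\partial f(x)$.
The intermediate value theorem gives a $\theta$ with $\Delta=0$.
\qed

\section{Proofs for the abstract method}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
On $[t_k,t_{k+1}]$ the input is $u=\mu x+g_k$. So the vector $p$ in \eqref{cert} is the constant $g_k+\mu\xs$.
Since $B-f_\mu$ is affine with gradient $\mu\xs$, this vector is an $(A_k/S_k)$-DG of $B$ at $(y_{k+1},y_k)$.
Therefore
\begin{align*}
 S_kB(y_{k+1})-A_kB(y_k)
 &\le\ip p{S_ky_{k+1}-A_ky_k-(S_k-A_k)\xs}\\
 &=\int_{t_k}^{t_{k+1}}\ip p{A\dot x+\lambda(x-\xs)}\dd t\\
 &\le V(t_k,w(t_k))-V(t_{k+1},w(t_{k+1})).
\end{align*}
The three lines use \eqref{wdg} with $z=\xs$, the second line of \eqref{method}, and \eqref{cert}.
Since $S_k\ge A_{k+1}$ and $B\ge0$, we get $E_{k+1}\le E_k$.
\qed

\subsection{Proof of Theorem~\ref{thm:explicit}}
We use the duality between smoothness and strong convexity \cite{BC17}.
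The function $f^*-\nm\cdot^2/(2L)$ is closed and convex. Let $\hat f$ be its conjugate.
If $\mu>0$, then $\hat f^*$ is smooth with constant $1/\mu-1/L=1/\hat\mu$. So $\hat f$ is $\hat\mu$-strongly convex in all cases.
Also $f\le\hat f$, because $\hat f^*\le f^*$.

For any $z$, put $a=\nabla f(z)$ and $y=z-a/L$.
From $z\in\partial f^*(a)$ we get $y\in\partial\hat f^*(a)$. Thus
\[
 a\in\partial\hat f(y),\qquad
 \hat f(y)=\ip ay-f^*(a)+\frac{\nm a^2}{2L}=f(z)-\frac{\nm a^2}{2L}.
\]
Taking $z=\xs$ shows that $\hat f$ is minimized at $\xs$, with value $\fs$.

By \eqref{gain} and \eqref{explicit},
\[
 y_{k+1}=(1-q)z_k-\frac{\nabla f(z_k)-\mu z_k}L=z_k-\frac{\nabla f(z_k)}L .
\]
Hence $\hat f(y_{k+1})=\hat f_{k+1}$. Since $1+\hat\mu/L=1/(1-q)$, we also have $g_k=\nabla f(z_k)-\hat\mu y_{k+1}$.
So $g_k$ is a subgradient of $\hat f-\frac{\hat\mu}2\nm\cdot^2$ at $y_{k+1}$.
The explicit method for $f$ is therefore the method \eqref{method} for $\hat f$ with the endpoint DG. Apply Theorem~\ref{thm:main} to $\hat f$.
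\qed

\subsection{Table~\ref{tab} and proof of Theorem~\ref{thm:lossless}}
The gain is found by solving the system from the zero state at time $t_k$, with $u=\hat\mu x+g$.

(a) We have $K_k=h$. So $t_k=k/L$, and $f(y_k)-\fs\le R^2/(2t_k)$.

(b) Here $v=-(A-A_k)g/4$ and $Ax=-(A-A_k)^2g/8$.
The mesh equation is $L(A_{k+1}-A_k)^2=8A_{k+1}$.
It gives $A_1=8/L$ and $\sqrt{A_{k+1}}-\sqrt{A_k}\ge\sqrt{2/L}$.
Hence $f(y_k)-\fs\le2R^2/A_k\le LR^2/(k+1)^2$ for $k\ge1$.

(c) Here $v=-(1-e^{-\tau})g/\hat\mu$ and $x=-(1-(1+\tau)e^{-\tau})g/\hat\mu$.
Since $(1-q)/L=q/\hat\mu$, the mesh equation is $q=1-(1+\tau)e^{-\tau}$.
Its right-hand side is at most $\tau^2/2$, so $A_k=e^{k\tau}\ge e^{\sqrt{2q}\,k}$.

(d) With $r=\sqrt{1+\hat\mu t}$, we get $v=-(1-r_k/r)g/\hat\mu$ and $tx=-(r-r_k)^2g/\hat\mu^2$.
The mesh equation is
\[
 (r_{k+1}-r_k)^2=q(r_{k+1}^2-1),\qquad r_0=1 .
\]
If $r_k^2=1+qT_k$, its unique root above $r_k$ is $r_{k+1}=(r_k+q\sqrt{1+T_k})/(1-q)$.
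Squaring gives $r_{k+1}^2=1+qT_{k+1}$, with $T_{k+1}$ as in \eqref{DT}.
Theorem~\ref{thm:explicit} yields $r_k^2\nm{v(t_k)-\xs}^2\le R^2$, which matches the lower bound.
Since $R^2/(1+\hat\mu t)$ is strictly decreasing, no later time can be guaranteed.
Finally, the mesh equation implies $(1-\sqrt q)(r_{k+1}-1)\ge r_k-1$. As $r_1>1$, this gives the rate in the table.
\qed

\subsection{Proof of Theorem~\ref{thm:weak}}
Apply \eqref{weak} with $y=y_{k+1}$ and $z=y_k^\circ$. Take $x=y_k$ with weight $A_k$, and $x=\xs$ with weight $S_k-A_k$.
Compared with \eqref{method}, the point $y_{k+1}$ is shifted by $-g_k/(4\alpha)$. Hence
\begin{align*}
 S_kB(y_{k+1})-A_kB(y_k)\le{}&\int_{t_k}^{t_{k+1}}\ip{g_k}{A\dot x+\lambda(x-\xs)}\dd t\\
 &+S_k\Bigl[\alpha\Bigl(K_k+\frac1{4\alpha}\Bigr)^2-\frac1{4\alpha}\Bigr]\nm{g_k}^2 .
\end{align*}
The bracket is nonpositive. Conclude as in Theorem~\ref{thm:main}.
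\qed

\section{Proofs for strict discrete gradients}\label{app:strict}

Write $F_k=f(x_k)-\fs$, $D_k=\nm{x_k-\xs}^2$ and $d_k=x_{k+1}-x_k$. Then $\nm{d_k}^2=h(F_k-F_{k+1})$.

\subsection{Proof of Theorem~\ref{thm:strict}}
(i) We have $g_k\in\partial f(\xi_k)$ with $\xi_k=x_k-\theta_khg_k$. Put $e_k=f(\xi_k)-\fs$. Then
\[
 D_{k+1}-D_k=-2h\ip{g_k}{\xi_k-\xs}+(1-2\theta_k)\nm{d_k}^2\le-2he_k+h(F_k-F_{k+1}).
\]
So $D_k+hF_k$ is nonincreasing, and $\sum_ke_k\le S\coloneqq R^2/(2h)+F_0/2$.
Since $F_k$ converges, $D_k$ converges for every minimizer $\xs$.
Since $e_k\to0$ and $\nm{\xi_k-x_k}\to0$, all weak cluster points are minimizers.
Opial's lemma \cite{BC17} gives weak convergence.

Let $x_h(t)$ be the piecewise linear interpolant of the iterates, and let $p=-\dot x\in\partial f(x)$.
On the $k$th interval, monotonicity of $\partial f$ gives
\[
 \frac12\frac{\mathrm d}{\mathrm dt}\nm{x_h-x}^2\le\ip{p-g_k}{x_h-\xi_k}\le h\nm{g_k}(\nm{g_k}+\nm p).
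\]
Both $\sum_kh\nm{g_k}^2$ and $\int_0^\infty\nm p^2\dd t$ are at most $F_0$, the latter by \cite{Br73}.
Integration and the Cauchy--Schwarz inequality give the uniform bound.

(ii) Sum $F_{j+1}\le e_j+G\nm{d_j}$ over $n\le j<2n$. This gives $nF_{2n}\le S+G\sqrt{nhF_n}$.
With $M_n=nF_n$ we obtain
\[
 M_{2n}\le2S+2G\sqrt{hM_n}\le2S+2hG^2+M_n/2 .
\]
As $M_1\le2S$, we have $M_n\le4S+4hG^2$ whenever $n$ is a power of two.
By monotonicity, $kF_k\le8S+8hG^2$ for all $k$. Now use $F_0\le GR\le(R^2/h+hG^2)/2$.

(iii) In one dimension a strict DG is the secant slope, so the method is uniquely determined.
For $f=R|x|/(2hk)$ and $x_0=R$ we get $F_k=R^2/(4hk)$.

For $f=G|x|$ and $x_0=\min\{R,hG/8\}$, the iterates alternate in sign.
Consecutive moduli $a,a'$ satisfy $(a+a')^2=hG(a-a')$.
So $a/2\le a'\le a$ and
\[
 \frac1{a'}-\frac1a=\frac{(a+a')^2}{hGaa'}\le\frac5{hG}.
\]
Thus $F_k\ge hG^2/(6k)$ for large $k$. Take the worse of the two examples.
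\qed

\subsection{Proof of Theorem~\ref{thm:avf}(i)}
By \cite[Theorem 2.7.2]{Cl83}, the AVF equation is the optimality condition of the strongly convex function
\[
 y\mapsto\int_0^1\frac{f(x_k+\tau(y-x_k))-f(x_k)}\tau\dd\tau+\frac{\nm{y-x_k}^2}{2h}.
\]
So it has a unique solution. Let $g(\tau)\in\partial f(x_j+\tau d_j)$ be the selection used in step $j$. Then
\begin{align*}
 \frac{D_j-D_{j+1}}{2h}&=\int_0^1\ip{g(\tau)}{x_j+\tau d_j-\xs}\dd\tau-\int_0^1\bigl(\tau-\tfrac12\bigr)\ip{g(\tau)}{d_j}\dd\tau\\
 &\ge F_{j+1}-G\nm{d_j}.
\end{align*}
Insert $2G\nm{d_j}\le(j+1)(F_j-F_{j+1})+hG^2/(j+1)$ and sum over $j<k$:
\[
 \frac{D_k}h+2\sum_{j=1}^kF_j\le\frac{R^2}h+\sum_{j=0}^{k-1}F_j-kF_k+hG^2(1+\log k).
\]
The claim follows from $F_j\ge F_k$ and $F_0\le GR$.
\qed

\section{Proof of Theorem~\ref{thm:avf}(ii) and (iii)}

The notation in this appendix is local.

\begin{lemma}\label{lem:drift}
Let $J\ge2$ and $0\le\sigma\le10^{-8J}$.
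There are a convex $2$-Lipschitz function $f(s,u)$ on $\RR\times\RR^J$ and a point $x_0=(0,u_0)$ with $\nm{u_0}\le2^{-J}$ such that:
\begin{enumerate}
\item[(1)] $f(0,0)=0$, $f(s,u)\ge\sigma|s|$, and every subgradient has $s$-component at most $\sigma$;
\item[(2)] the AVF method with $h=1$ reaches $s\ge10^{-5}\sqrt J$ within $10^{6J}$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=1/(10\sqrt J)$ and $\varepsilon=10^{-6J}$. The function will be
\[
 f(s,u)=\sigma|s|+\max\Bigl\{0,\ \max_j\bigl(|u_j|-w_jb\bigr)\Bigr\},\qquad
 b=b_0+\eta s,\qquad w_j=\sum_{l\ge j}\omega_l,
\]
with positive constants $b_0$ and $\omega_j$. Property (1) is then clear.
We construct the trajectory backward in time, choosing $\omega_J,\dots,\omega_1$ as we go.

\smallskip\noindent\emph{States.}
A state of level $i$ consists of $b\in[1.9,2]$ and $u=\pm(0,\dots,0,a_i,\dots,a_J)$, where $a_j=\sum_{l\ge j}v_l$ and $v_l>0$.
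We require the ratios $r_j=v_j/(\omega_jb)$ to satisfy
\begin{equation}\label{inv}
 r_i\ge1,\qquad r_{j+1}\ge1.1\,r_j,\qquad r_J\ge2 .
\end{equation}
Its mass is $M=\sum_{j\ge i}a_j$.
The final state has level $J$, with $b=2$, $v_J=\varepsilon$ and $\omega_J=\varepsilon/4$.

For $i=J-1,\dots,1$, stage $i$ starts from a state of level $i+1$ with $r_{i+1}\ge1.2$. Let $m$ be its mass.
The stage consists of an \emph{entry step}, which creates $a_i=10m$, followed by $n=\lfloor1/(200m)\rfloor$ \emph{regular steps} at level $i$.
We shall check inductively that during the stage
\begin{equation}\label{bounds}
 M\le21m,\qquad m\le21^J\varepsilon,\qquad r_j\le2\cdot3^J,\qquad b\ge1.99 .
\end{equation}

\smallskip\noindent\emph{The equations for one step.}
Primes denote the known later state. Since $f$ is even in $u$, we may take $u_j=a_j$ and $u_j'=-a_j'$, with $a_i'=0$ in the entry step.
Put $\delta=b'-b$ and $e=\delta/b$.
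Along the segment, parametrized by $\tau\in[0,1]$, let $[\alpha_j,\beta_j]$ be the set on which $|u_j-u_{j+1}|\le\omega_jb$, where $u_{J+1}=0$.

Suppose these intervals are nested and shrink as $j\ge i$ increases. Set $\alpha_{i-1}=0$ and $\beta_{i-1}=1$.
Each term of the maximum in $f$ is at most $\sum_{l\ge i}(|u_l-u_{l+1}|-\omega_lb)_+$.
This bound is attained by $u_j-w_jb$ on $(\alpha_{j-1},\alpha_j)$, by $-u_j-w_jb$ on $(\beta_j,\beta_{j-1})$, and by $0$ on $(\alpha_J,\beta_J)$.
The terms with $j<i$ are negative, whatever positive $\omega_j$ are chosen later.
Thus the step is an AVF step provided that
\begin{align}
 \alpha_j+\beta_j-1&=P_j\coloneqq\sum_{l=i}^j(a_l+a_l')\qquad(i\le j\le J),\label{equ}\\
 \delta&=\eta^2\sum_{j\ge i}\omega_j(\alpha_j+1-\beta_j)-\eta\sigma .\label{eqs}
\end{align}

Call $j$ \emph{oscillating} if $j\ge i$ in a regular step, or $j>i$ in an entry step. For these indices put
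\[
 N_j=\frac{v_j+v_j'}{\omega_jb},\qquad q_j=\frac{v_j-v_j'}{v_j+v_j'} .
\]
Then $r_j=(1+q_j)N_j/2$ and
\begin{equation}\label{ab}
 \alpha_j=\frac{r_j-1}{N_j+e},\qquad \beta_j=\frac{r_j+1}{N_j-e}=1-\frac{(1+e)(r_j'-1)}{N_j-e}.
\end{equation}
So \eqref{equ} is equivalent to
\begin{equation}\label{eqq}
 q_j=P_j\Bigl(1-\frac{e^2}{N_j^2}\Bigr)-\frac{2e+e^2}{N_j^2}.
\end{equation}

In the entry step, define $\omega_i$ as the value of $(u_i-u_{i+1})/b$ at $\tau=10m$.
For the parameters considered below, this quotient is positive and decreasing in $\tau$.
Hence $[\alpha_i,\beta_i]=[10m,1]$, and \eqref{equ} holds for $j=i$.
Moreover $4m\le\omega_i\le10m$ and $1\le r_i\le1.001$.

\smallskip\noindent\emph{Solving the equations.}
Let $Q=13m$ in an entry step and $Q=3M'$ in a regular step.
Consider the compact convex set on which $0\le\delta\le21\eta^2m$ and the $q_j$ are nondecreasing in $j$ with values in $[0,Q]$.
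These parameters determine the earlier state continuously.
For oscillating indices, \eqref{inv} and \eqref{bounds} give on this set
\[
 e\le m/4,\qquad r_j\ge r_j',\qquad 2\le N_j\le2r_j,\qquad N_{j+1}\ge1.1N_j,\qquad mN_j<10^{-7}.
\]

The right-hand side of \eqref{eqq} is nondecreasing in $j$ and lies in $[P_j-e,P_j]$.
This interval is contained in $[0,Q]$, since $10m\le P_j\le Q$.
In \eqref{eqs}, every factor $\alpha_j+1-\beta_j$ lies in $[0,1]$.
Since $\alpha_J\ge1/5$ and $\sigma\le\eta\omega_J/5$, the right-hand side is nonnegative.
The oscillating indices contribute at most $\eta^2M'$ to it, and an entering index contributes at most $100\eta^2m^2$.
So it is at most $21\eta^2m$.
Brouwer's theorem now gives a solution of \eqref{eqs} and \eqref{eqq}.

For this solution the intervals are nested.
Indeed, by \eqref{ab} an oscillating interval has half-length between $1/N_j$ and $1.001/N_j$.
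Consecutive half-lengths therefore differ by at least $0.08/N_j$.
By \eqref{equ} the centers differ by at most $Q/2\le32m$, which is smaller.
In an entry step we also have $\alpha_{i+1}\ge0.08>10m$.

Conditions \eqref{inv} persist, because $v_j/v_j'=(1+q_j)/(1-q_j)$ is at least $1$ and nondecreasing in $j$.
In an entry step we use in addition $r_{i+1}\ge1.2\ge1.1r_i$.

\smallskip\noindent\emph{Estimates over one stage.}
After the entry step, $M\le12m$.
A regular step multiplies each $v_j$ by at most $1+7M'$, so $1/M$ decreases by at most $7$.
Since $\frac1{12m}-7n\ge\frac1{21m}$, we have $M\le21m$ throughout.
The total decrease of $b$ in the stage is at most $21\eta^2m(n+1)\le1/(100J)$.
Each $r_j$ grows by a factor less than $3$, because $\exp(147mn)<2.1$.
There are $J-1$ stages, so \eqref{bounds} follows.

In a regular step, $q_i\ge2a_i'-e\ge19m$. So $r_i$ grows by a factor of at least $\exp(38m)$.
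It ends above $1.2$, as the next stage requires, and it exceeds $1.09$ during at least $n/2$ steps.
In those steps $\alpha_i\ge0.04$, and \eqref{eqs} gives
\[
 s'-s=\delta/\eta\ge\eta\omega_i\alpha_i\ge0.16\,\eta m .
\]
In all other steps $s'\ge s$. Hence the stage accounts for an increase of $s$ by at least $\eta/3000$.

\smallskip\noindent\emph{Conclusion.}
Let $x_0$ be the earliest state and $b_0$ its value of $b$.
Then $s\ge0$ along the trajectory, as was assumed in \eqref{eqs}.
The total increase of $s$ is at least $(J-1)\eta/3000\ge10^{-5}\sqrt J$.
The mass grows at least tenfold in each stage, so there are at most $1/\varepsilon$ steps.
Finally, $\nm{u_0}$ and $w_1$ are at most $21^J\varepsilon\le2^{-J}$, so $f$ is $2$-Lipschitz.
By uniqueness of the AVF step, the constructed trajectory is that of the method.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avf}(ii)]
Let $c_0=10^{-5}$, $J=\lfloor\frac19\log_{10}k\rfloor$ and $\sigma=c_0\sqrt J/(2k)$. Lemma~\ref{lem:drift} applies for large $k$.
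By property (1), $s$ decreases by at most $\sigma$ per step.
So $s_k\ge c_0\sqrt J/2$, and $f(x_k)\ge\sigma s_k\ge c_0^2J/(4k)$.

For general $h$ and $G$, replace $f$ by $(t^2/h)f(\cdot/t)$ with $t=hG/2$.
This function is $G$-Lipschitz, and its AVF iterates with step $h$ are $tx_k$.
The initial distance is at most $2^{-J}t$, which is below $R$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avf}(iii)]
After dividing the objective by $h$, we may assume $h=1$.
Let $f_n$ be given by Lemma~\ref{lem:drift} with $J=16^n$ and $\sigma=0$.
On the Hilbert direct sum of their domains put
\[
 f(x)=\sum_{n\ge1}4^{-n}f_n(2^nx^{(n)}).
\]
This function is convex and $2$-Lipschitz, and it is minimized at $0$.
Start block $n$ at $2^{-n}$ times the point given by the lemma.
The AVF method acts on each block separately.
The $s$-coordinate of block $n$ is nondecreasing and eventually reaches $c_02^{-n}\sqrt{16^n}=c_02^n$.
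Hence $\nm{x_k}\to\infty$.
\end{proof}

\end{document}
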